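# Logarithmic-Quadratic Proximal Methods with Relative Errors of Order $\sqrt{\log k/(nk)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact logarithmic-quadratic proximal (LQP) method for a solvable maximal monotone variational inequality over a polyhedron in $\mathbb R^n$ is known to converge when its relative error tolerances $\eta_k$ are square summable. Under the same assumptions on the problem and the parameters, and with no correction step, we allow $\eta_k=c\sqrt{\log(k+1)/(nk)}$. If $c$ is small, the residuals tend to zero and every cluster point is a solution. The iterates then converge if the solution is unique, or if the solution set is bounded and a Hölder error bound holds. An example shows that some extra condition is needed for this last conclusion. For $n\ge5$ the order is optimal in both $k$ and $n$: with a larger $c$, independent of $n$, the iterates and residuals can tend to infinity on a smooth, strictly monotone complementarity problem.

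**Key words:** Variational inequalities; maximal monotone operators; interior proximal methods; relative errors.

**AMS subject classifications:** 90C33, 49J40, 47H05

## 1 Introduction

Let $T$ be a maximal monotone operator on $\mathbb R^n$ and let $C=\{x:Ax\le b\}$, where $A$ is a $p\times n$ matrix of rank $n$. The variational inequality (VI) asks for $x^*\in C$ and $g^*\in T(x^*)$ with

$$(x-x^*)^Tg^*\ge0\qquad\forall x\in C.\tag{1}$$

We assume throughout that $\operatorname{int}C=\{x:Ax<b\}$ meets $\operatorname{dom}T$ and that the solution set $S$ is nonempty.

The solutions are the zeros of $\Pi=T+N_C$, where $N_C$ is the normal cone operator. They can be sought by the inexact proximal point iteration

$$e^k\in x^k-x^{k-1}+\lambda_k\Pi(x^k).\tag{2}$$

Rockafellar [10] proved convergence for summable errors, and Eckstein [6] gave a counterpart for Bregman distances. Han and He [7] used the relative test $\|e^k\|\le\eta_k\|x^k-x^{k-1}\|$ with $\sum\eta_k^2<\infty$.

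The LQP method of Auslender, Teboulle and Ben-Tiba [1] modifies the proximal term so that the iterates stay in $\operatorname{int}C$. For $\lambda_k$ bounded above and away from zero, Bnouhachem [2] proved that it converges under

$$\|e^k\|\le\eta_k\|A(x^k-x^{k-1})\|,\qquad\sum_k\eta_k^2<\infty.\tag{3}$$

Larger errors are usually accommodated by changing the algorithm. Solodov and Svaiter [12] and Burachik and Svaiter [5] allow a constant relative error at the price of an extragradient step. Le, Mordukhovich and Théra [8] treat nonsummable errors by regularizing the operator. The recent framework of Li, Rockafellar and Sun [9], which has no correction step, uses summable tolerances.

Here we keep the iteration and the test of [2], and require only

$$\eta_k\le c\sqrt{\frac{\log(k+1)}{nk}}+\beta_k,\qquad\beta_k\ge0,\quad\sum_k\beta_k^2<\infty.\tag{4}$$

The argument of [2] bounds the iterates by a multiple of $\exp(K\sum_{j\le k}\eta_j^2)$, which under (4) can grow faster than every power of $k$. We show that such growth does occur for large $c$ when $n\ge5$ (Theorem 3.3). For small $c$ it cannot occur, and the residuals tend to zero for every $T$ (Theorem 3.1). Theorem 3.2 then gives convergence of the iterates in three cases. One is the case of a unique solution, and another contains the convergence theorem of [2].

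The idea is that errors can drive the iterates outward only while the iterates oscillate at a frequency comparable to $\eta_k$. Monotonicity forces oscillations of different frequencies into nearly orthogonal directions, unless their amplitudes differ by a power of $k$. When $c$ is small, the $n$ available directions are used up before the amplitude has grown that much.

## 2 Preliminaries

We write $G(\Pi)$ for the graph of $\Pi$.

**Lemma 2.1.** *The operator $\Pi$ is maximal monotone. In particular, if $g^T(x-\bar x)\ge0$ for all $(x,g)\in G(\Pi)$, then $\bar x\in S$.*

**Proof.** This is the sum rule of [11, Chapter 12], which applies because $\operatorname{dom}T\cap\operatorname{int}C\ne\emptyset$. ∎

The remaining lemmas concern sequences in an $n$-dimensional space with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Fix $0\le\sigma<1$ and $\Lambda\ge1$. Given vectors $x^k,w^k,f^k$ and numbers $\tau_k\in[1,\Lambda]$, $\theta_k\ge0$, put

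$$u^k=x^k-x^{k-1},\qquad\alpha_k=\frac{\sigma|u^k|^2}{2\tau_k},\qquad\pi_k=\langle w^k,x^k\rangle+\alpha_k.$$

We assume that, for all $j,k\ge1$,

$$u^k+\tau_kw^k=f^k,\qquad|f^k|\le\theta_k|u^k|,\tag{5}$$

$$\langle w^k-w^j,x^k-x^j\rangle\ge-\alpha_k-\alpha_j,\qquad\pi_k\ge0.\tag{6}$$

Relaxed monotonicity of this kind comes from the theory of enlargements [4, 12].

All constants in this section depend only on $\sigma$ and $\Lambda$, and **not on $n$**. The letter $K$ denotes such a constant, whose value may change from line to line. Define

$$E(N',N)^2=\sum_{N'<k\le N}|u^k|^2,\qquad\Theta(N',N)^2=\sum_{N'<k\le N}\theta_k^2,\qquad\rho_k=1+|x^0|+2\sum_{j=1}^k|f^j|.$$

**Lemma 2.2.** *For $k\ge1$,*

$$|x^k|^2+(1-\sigma)|u^k|^2+2\tau_k\pi_k=|x^{k-1}|^2+2\langle f^k,x^k\rangle,\tag{7}$$

$$|x^k|\le|x^{k-1}|+2|f^k|,\qquad|x^k|\le\rho_k,\qquad(1-\sigma)E(0,k)^2+2\sum_{j=1}^k\tau_j\pi_j\le\rho_k^2.\tag{8}$$

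**Proof.** Inserting (5) into $|x^k|^2-|x^{k-1}|^2+|u^k|^2=2\langle u^k,x^k\rangle$ gives (7). Hence $|x^k|^2\le|x^{k-1}|^2+2|f^k||x^k|$, which yields the first two bounds in (8). The third follows by summing (7). ∎

Let $t_0=0$ and $t_k=\tau_1+\dots+\tau_k$, and let $x(t)$ be the piecewise linear path with $x(t_k)=x^k$. For $t_{k-1}<t<t_k$ put

$$\hat x(t)=x^k,\qquad w(t)=w^k,\qquad f(t)=f^k/\tau_k,\qquad\pi(t)=\pi_k,$$

$$\xi(t)=\hat x(t)-x(t)=(t_k-t)\dot x(t),\qquad q(t)=\langle\dot x(t),\xi(t)\rangle-\alpha_k.$$

Then $w=f-\dot x$ and $\int_{t_{k-1}}^{t_k}q=\frac{1-\sigma}2|u^k|^2$. On $I=[t_{N'},t_N]$, with $E=E(N',N)$, we have

$$|\xi|\le E,\quad\int_I|\dot x|^2\le E^2,\quad\int_I|\xi|^2\le\Lambda E^2,\quad\int_I|q|\le E^2,\quad\int_I|f|\le\Theta(N',N)E.\tag{9}$$

The next lemma shows that consecutive steps cannot cancel each other on average.

**Lemma 2.3.** *There are constants $0<\bar\theta\le\sqrt{1-\sigma}/4$ and $K_0\ge1$ with the following property. Let $H\ge K_0$ be an integer, let $N-N'\ge2H$, and put $E=E(N',N)$. If*

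$$\Theta(N',N)\le\bar\theta\qquad\text{and}\qquad\sum_{N'<k\le N'+H}|u^k|\le\bar\theta E,\tag{10}$$

*then the function $z(t)=x(t+2H)-x(t)$ on $[t_{N'},t_N-2H]$ satisfies*

$$|z|\le K_0E,\qquad\int|z|^2\ge H^2E^2/K_0.$$

**Proof.** We may assume $E>0$. Let $I=[t_{N'},t_N]$, and let $V$ be the maximum of $|x(t)-x(s)|$ over $s,t\in I$ with $|t-s|\le H$. Substitute $w=f-\dot x$ and $\hat x=x+\xi$ in (6). For almost all such $s,t$ this gives

$$\begin{aligned}&q(s)+q(t)+\langle\dot x(t)-\dot x(s),x(t)-x(s)\rangle\\&\qquad\le\langle\dot x(s),\xi(t)\rangle+\langle\dot x(t),\xi(s)\rangle+(|f(s)|+|f(t)|)(V+2E).\end{aligned}\tag{11}$$

For $t=s+h$ with $0\le h\le H$, the third term on the left equals $\frac12\frac d{ds}|x(s+h)-x(s)|^2$. Also $|x(t_{N'}+h)-x(t_{N'})|\le\bar\theta E$ by (10). Integrating in $s$ from $t_{N'}$ and using (9), we obtain

$$\tfrac12V^2\le\tfrac12\bar\theta^2E^2+2E^2+2\sqrt\Lambda E^2+2\bar\theta E(V+2E).$$

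Thus $V\le KE$, with $K$ independent of $\bar\theta\le1$.

Now integrate (11) over $\{s,t\in I:0\le t-s\le H\}$. Write $I\cap[t-H,t+H]=[t^-,t^+]$ and $\ell(t)=t^+-t^-$. The function $\ell$ is 1-Lipschitz with values in $[H,2H]$. We get

$$\int_Iq\,\ell\le\int_I\langle x(t^+)-x(t^-),\xi(t)\rangle\,dt+K\bar\theta HE^2.$$

Replacing $\ell$ by $\ell(t_k)$ on each $(t_{k-1},t_k)$ shows that the left side is at least $(\frac{1-\sigma}2H-\Lambda)E^2$. For $\bar\theta$ small and $K_0$ large, the Cauchy–Schwarz inequality therefore gives

$$\int_I|x(t^+)-x(t^-)|^2dt\ge\frac{(1-\sigma)^2}{16\Lambda}H^2E^2.$$

The integrand equals $|z(t-H)|^2$ except on two end intervals of length $H$, which contribute at most $8HV^2\le KHE^2$. Since $H\ge K_0$ and $|z|\le2V$, both assertions follow when $K_0$ is large enough. ∎

To secure the second condition in (10), we choose $N'$ by averaging. Let $1\le H\le L\le N/2$ be integers. The interval $(N-2L,N-L]$ contains at least $L/(2H)$ disjoint runs of $H$ consecutive indices. Hence there is an $N'\in[N-2L,N-L-H]$ with

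$$\sum_{N'<k\le N'+H}|u^k|\le H\sqrt{2/L}\;E(N-2L,N-L).\tag{12}$$

Note that $N-N'\ge2H$.

**Lemma 2.4.** *There is a constant $\gamma_0\in(0,1]$ such that $|u^N|\le KL^{-\gamma_0}\rho_N$ whenever $1\le L\le N$ and $\Theta(N-L,N)\le\bar\theta$.*

**Proof.** We use Widman's hole-filling device [14]. Let $H=\lceil(3\Lambda K_0^3m)^{1/2}\rceil$, and choose a constant integer $m_0$ such that $H\le m$ for all $m\ge m_0$. For $m_0\le m\le L/2$, take $N'$ from (12) with $m$ in place of $L$.

If $E(N',N)>0$, the second condition in (10) must fail, since otherwise Lemma 2.3 would give $H^2\le2\Lambda K_0^3m$. So in all cases (12) yields

$$E(N-m,N)^2\le E(N',N)^2\le K\,E(N-2m,N-m)^2.$$

Consequently $E(N-m,N)^2\le\frac K{1+K}E(N-2m,N)^2$. Iterate this for $m=m_0,2m_0,4m_0,\dots$ and use (8). If $L<2m_0$, then (8) alone suffices. ∎

Call a pair of positive integers $(N,L)$ a *window* if $N\ge2L$ and $\Theta(N-2L,N)\le\bar\theta$. Its *activity* is

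$$\delta(N,L)=\sqrt{1-\sigma}\,E(N-L,N)/\rho_N,$$

which lies in $[0,1]$ by (8). Since $\rho_N-\rho_{N-L}\le2\bar\theta E(N-L,N)\le\frac12\delta(N,L)\rho_N$, we have

$$\log(\rho_N/\rho_{N-L})\le\delta(N,L).\tag{13}$$

The dimension enters through the following lemma.

**Lemma 2.5.** *There is a constant $K_1$ with the following property. Let $0<\delta\le\frac12$, and let $(N_i,L_i)$, $1\le i\le m$, be windows of activity at least $\delta$. Suppose that $N_{i+1}\ge N_i$, $L_{i+1}\ge2L_i$ and $\rho_{N_m}\le R\rho_{N_1}$. If $\sqrt{L_1}\ge K_1nR\delta^{-8}$, then*

$$m\le K_1n\log(1/\delta).$$

**Proof.** Put $r_i=\rho_{N_i}$ and $H_i=\lfloor\bar\theta\delta\sqrt{L_i/2}\rfloor$. For $K_1$ large we have $H_i\ge K_0$. Choose $N_i'$ by (12). By (8), the sum in (12) is at most

$$\bar\theta\delta r_i/\sqrt{1-\sigma}\le\bar\theta E(N_i-L_i,N_i)\le\bar\theta E(N_i',N_i).$$

So Lemma 2.3 applies on $I_i=[t_{N_i'},t_{N_i}]$, an interval of length between $L_i$ and $2\Lambda L_i$. The resulting function $z_i$ satisfies

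$$Z_i:=\int|z_i|^2\ge\delta^4L_ir_i^2/K,\qquad|z_i|\le2r_i.\tag{14}$$

We next show that $z_i$ and $z_j$ are nearly orthogonal when $j-i$ is large. On $I_i$ we have $|x|,|\hat x|\le r_i$. Denote the mean over $I_i$ by $\operatorname{av}_i$. From (8), (9), the definition of $\rho_k$ and $w=f-\dot x$,

$$\operatorname{av}_i\pi\le\frac{r_i^2}{L_i},\quad\operatorname{av}_i|f|\le\frac{r_i}{L_i},\quad|\operatorname{av}_iw|\le\frac{3r_i}{L_i},\quad\operatorname{av}_i(|w|+|\dot x|+|\xi|)\le\frac{Kr_i}{\sqrt{L_i}}.$$

Let $i<j$, let $\operatorname{av}$ be the mean over $(s,t)\in I_i\times I_j$, and put

$$B(s,t)=\langle w(s),\hat x(t)\rangle+\langle w(t),\hat x(s)\rangle.$$

Condition (6) says that $B\le\pi(s)+\pi(t)$ and $\pi\ge0$. Hence $|B|\le2\pi(s)+2\pi(t)-B$. As $|\operatorname{av}B|\le6r_ir_j/L_i$, it follows that

$$\operatorname{av}|B|\le10r_j^2/L_i\le10Rr_ir_j/L_i.$$

The identity

$$\langle\dot x(s),x(t)\rangle=-B(s,t)+\langle w(t),\hat x(s)\rangle+\langle f(s),\hat x(t)\rangle-\langle\dot x(s),\xi(t)\rangle$$

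now gives

$$\operatorname{av}|\langle\dot x(s),x(t)\rangle|\le Kr_ir_j\left(L_j^{-1/2}+R/L_i\right).$$

Write $z_i(s)=\int_s^{s+2H_i}\dot x$ and $z_j(t)=x(t+2H_j)-x(t)$. Since $H_i\le\sqrt{L_i}$,

$$\begin{aligned}\iint|\langle z_i(s),z_j(t)\rangle|&\le4H_i\iint_{I_i\times I_j}|\langle\dot x(s),x(t)\rangle|\\&\le KL_iL_jr_ir_j\left(2^{-(j-i)/2}+R/\sqrt{L_1}\right).\end{aligned}\tag{15}$$

We conclude with the trace argument behind Welch's bound [13]. The operators $P_iv=Z_i^{-1}\int\langle z_i,v\rangle z_i$ are self-adjoint and positive semidefinite, and have trace one. Moreover,

$$\operatorname{tr}(P_iP_j)=\frac1{Z_iZ_j}\iint\langle z_i(s),z_j(t)\rangle^2\le1.$$

By (14), (15) and the hypothesis on $L_1$, for $K_1$ large we have

$$\operatorname{tr}(P_iP_j)\le\min\{1,K\delta^{-8}2^{-|i-j|/2}\}+\frac1{2n}\qquad\text{for all }i,j.$$

Therefore $P=\sum_iP_i$ satisfies

$$m^2=(\operatorname{tr}P)^2\le n\operatorname{tr}(P^2)\le Knm\log(1/\delta)+\tfrac12m^2.$$

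The constant $K$ does not depend on $K_1$, so the lemma follows. ∎

**Lemma 2.6.** *There is a constant $K_2$ with the following property. Let $M\ge1$, and let $J'>J\ge K_2nM$ with $J,J'$ integers. Suppose that*

$$\theta_k\le\sqrt{M/k}+\beta_k'\quad(2^{J-1}<k\le2^{J'}),\qquad\sum_{k>2^{J-1}}(\beta_k')^2\le\bar\theta^2/4.$$

*Then $\rho_{2^{J'}}\le e^{K_2nM}\rho_{2^J}$.*

**Proof.** Let $Q$ be the power of two in $[16M/\bar\theta^2,32M/\bar\theta^2)$. For $K_2$ large, $Q\le2^J$. For $J\le j<J'$, divide $(2^j,2^{j+1}]$ into $Q$ intervals $(N-L,N]$ of length $L=2^j/Q$. Each pair $(N,L)$ is a window, because $N-2L\ge2^{j-1}$ and

$$\Theta(N-2L,N)\le\sqrt{4M/Q}+\bar\theta/2\le\bar\theta.$$

Select one of these $Q$ windows with the largest activity, and call that activity $\delta_j$. By (13),

$$\log(\rho_{2^{j+1}}/\rho_{2^j})\le Q\delta_j\le Q.\tag{16}$$

Put $K_3=2+4K_1$. We prove by induction on $h\in[J,J']$ that $\log(\rho_{2^h}/\rho_{2^J})\le K_3nQ$. This is trivial for $h=J$. If it holds for $h-1$, then (16) gives $\rho_{2^h}\le R\rho_{2^J}$ with $R=e^{(K_3n+1)Q}$.

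Consider $\sum_{J\le j<h}\delta_j$. The terms with $\delta_j\le j^{-2}$ contribute at most 2. Sort the other indices into the classes $2^{-s}<\delta_j\le2^{1-s}$, $s=1,2,\dots$. If $j$ is the first index of class $s$, then $2^s\le2j^2$. Thus Lemma 2.5 applies to the selected windows of that class, with $\delta=2^{-s}$, provided that

$$2^{j/2}(2j^2)^{-8}\ge K_1nR\sqrt Q.$$

The left side is at least $2^{j/4}/K$, and the right side is at most $e^{KnM}$. Since $j\ge K_2nM$, the inequality holds for $K_2$ large. Class $s$ therefore has at most $K_1ns$ members, and

$$\sum_{J\le j<h}\delta_j\le2+K_1n\sum_{s\ge1}s2^{1-s}\le K_3n.$$

Together with (16), this completes the induction. Finally, take $K_2\ge32K_3/\bar\theta^2$. ∎

## 3 The logarithmic-quadratic proximal method

Fix $\nu>\mu>0$; the choice made in [2] is $\nu=2$, $\mu=1$. Let $l(x)=b-Ax$. For $x,x'\in\operatorname{int}C$, the proximal term of [1] is $D(x,x')=d(l(x),l(x'))$, where

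$$d(u,v)=\sum_{i=1}^p\left[\frac\nu2(u_i-v_i)^2+\mu\left(v_i^2\log\frac{v_i}{u_i}+u_iv_i-v_i^2\right)\right].$$

**The inexact LQP method**

- **Step 0.** Choose $x^0\in\operatorname{int}C$, parameters $\lambda_k\in[\lambda_L,\lambda_U]\subset(0,\infty)$, and tolerances $\eta_k\ge0$ satisfying (4) for some $c>0$.
- **Step 1.** For $k=1,2,\dots$, find $x^k\in\operatorname{int}C$ and $g^k\in T(x^k)$ such that
$$g^k+\lambda_k^{-1}\nabla_xD(x^k,x^{k-1})=e^k,\qquad\|e^k\|\le\eta_k\|A(x^k-x^{k-1})\|.\tag{17}$$

Step 1 can always be carried out, since the equation is solvable with $e^k=0$ [1]. We consider infinite runs. Put $u^k=x^k-x^{k-1}$ and define $y^k\in\mathbb R^p_+$ by

$$y_i^k=\frac\mu{\lambda_k}\,\frac{(l_i(x^k)-l_i(x^{k-1}))^2}{l_i(x^k)}.$$

Since $\nu(t-s)+\mu(s-s^2/t)=(\nu+\mu)(t-s)-\mu(t-s)^2/t$, we have

$$g^k+A^Ty^k+\frac{\nu+\mu}{\lambda_k}A^TAu^k=e^k,\qquad l(x^k)^Ty^k=\frac\mu{\lambda_k}\|Au^k\|^2.\tag{18}$$

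The *residuals* of the optimality system of (1) are $g^k+A^Ty^k$ and $l(x^k)^Ty^k$. For $x\in C$,

$$(A^Ty^k)^T(x^k-x)=(l(x)-l(x^k))^Ty^k\ge-l(x^k)^Ty^k.\tag{19}$$

As $g^k\in\Pi(x^k)$, monotonicity gives

$$(g^k+A^Ty^k-g)^T(x^k-x)\ge-l(x^k)^Ty^k\qquad\forall(x,g)\in G(\Pi).\tag{20}$$

Let $s_A$ be the smallest singular value of $A$. We measure the constant in (4) by

$$\varepsilon=\frac{c\,\lambda_U}{(\nu+\mu)s_A}.$$

**Theorem 3.1.** *There are positive constants $\varepsilon_*,\gamma,K_*$, depending only on $\mu/\nu$ and $\lambda_U/\lambda_L$, such that every run of the method with $\varepsilon\le\varepsilon_*$ satisfies*

$$\|x^k-x^{k-1}\|+\|g^k+A^Ty^k\|+\sqrt{l(x^k)^Ty^k}=O(k^{-\gamma}).\tag{21}$$

*Moreover, $\|x^k\|=O(k^{K_*\varepsilon^2})$ and $\min_{1\le j\le k}\|x^j-x^{j-1}\|=O(k^{-1/2+K_*\varepsilon^2})$. The implied constants may depend on the run.*

**Proof.** Use the inner product $\langle x,x'\rangle=x^TA^TAx'$, so that $|x|=\|Ax\|$. Set

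$$\sigma=\frac{2\mu}{\nu+\mu},\qquad\Lambda=\frac{\lambda_U}{\lambda_L},\qquad\tau_k=\frac{\lambda_k}{\lambda_L},\qquad\kappa=\frac{\lambda_L}{\nu+\mu},\qquad\theta_k=\frac{\lambda_U\eta_k}{(\nu+\mu)s_A},$$

$$w^k=\kappa(A^TA)^{-1}(g^k+A^Ty^k),\qquad f^k=\kappa\tau_k(A^TA)^{-1}e^k.$$

Then (17) and (18) give (5), together with $\alpha_k=\kappa\,l(x^k)^Ty^k$. Fix any $x^*\in S$ and translate it to the origin. The first inequality in (6) follows from the monotonicity of $T$ and from (19), applied at the indices $k$ and $j$. The second is (20) with $(x,g)=(x^*,0)$. Thus Section 2 applies, with

$$\theta_k\le\varepsilon\sqrt{\frac{\log(k+1)}{nk}}+\beta_k',\qquad\sum_k(\beta_k')^2<\infty.$$

Put $K_*=6K_2$ and $\gamma=\gamma_0/4$, and define $\varepsilon_*$ by $K_*\varepsilon_*^2=\gamma$. For $k\le2^{2J}$ we have $\log(k+1)\le2J$. Since $2K_2\varepsilon^2\le1$, Lemma 2.6 applies for all large $J$, with $J'=2J$ and $M=2\varepsilon^2J/n$. It gives

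$$\log\rho_{2^{2J}}\le\log\rho_{2^J}+2K_2\varepsilon^2J.$$

Iterate along $J=J_0,2J_0,4J_0,\dots$. For such a $J$ and $2^J<k\le2^{2J}$, we obtain

$$\log\rho_k\le\log\rho_{2^{J_0}}+4K_2\varepsilon^2J\le\log\rho_{2^{J_0}}+K_*\varepsilon^2\log k.$$

The last two assertions of the theorem now follow from (8).

Finally, $\Theta(k-\lfloor\sqrt k\rfloor,k)\to0$, so Lemma 2.4 gives $|u^k|=O(k^{-\gamma_0/2}\rho_k)=O(k^{-\gamma})$. By (17) and (18), this proves (21). ∎

We now turn to the iterates themselves. Put $\operatorname{res}(x)=\|x-(I+\Pi)^{-1}x\|$. A *Hölder error bound* holds if, for some $a,\vartheta>0$, we have $\operatorname{dist}(x,S)\le a\operatorname{res}(x)^\vartheta$ on a neighborhood of $S$. Such a bound holds whenever $T$ has a semialgebraic graph and $S$ is bounded. Indeed, $\operatorname{dist}(\cdot,S)$ and $\operatorname{res}$ are then continuous semialgebraic functions with the same zeros, and the Łojasiewicz inequality [3, Corollary 2.6.7] on a closed ball gives the bound.

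**Theorem 3.2.** *Consider a run of the method with $\varepsilon\le\varepsilon_*$. Every cluster point of $\{x^k\}$ lies in $S$. If $S$ is bounded, then $\operatorname{dist}(x^k,S)\to0$. The whole sequence converges to a point of $S$ in each of the following cases:*

1. *$S$ is a singleton;*
2. *$S$ is bounded and a Hölder error bound holds;*
3. *$\eta_k\le c'/\sqrt k+\beta_k$ for some $c'\ge0$, with no further condition on $S$.*

Tolerances as in case 3 satisfy (4) for every $c>0$ once finitely many $\beta_k$ are changed. The choice $c'=0$ therefore recovers [2, Theorem 3.2].

**Proof.** If $\bar x$ is a cluster point, then (20) and (21) give $g^T(x-\bar x)\ge0$ on $G(\Pi)$. Hence $\bar x\in S$ by Lemma 2.1.

Suppose that $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to v$ along a subsequence. Dividing (20) by $\|x^k\|$ gives $g^Tv\le0$ for all $(x,g)\in G(\Pi)$. For $x^*\in S$ and $t\ge0$ we then have $g^T(x-x^*-tv)\ge0$ on $G(\Pi)$, so $x^*+tv\in S$. Thus, if $S$ is bounded, then $\{x^k\}$ is bounded and $\operatorname{dist}(x^k,S)\to0$. This also settles case 1.

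For the other cases it suffices to prove $\sum|f^k|<\infty$. Indeed, (8) gives

$$|x^k-x^*|\le|x^{k-1}-x^*|+2|f^k|\qquad\forall x^*\in S.$$

Summability then makes $|x^k-x^*|$ convergent for each $x^*\in S$. So a cluster point exists, and taking it as $x^*$ shows that the whole sequence converges.

In case 3, apply Lemma 2.6 with a fixed $M$, a fixed large $J$ and arbitrary $J'$. It shows that $\rho_k$ is bounded, which is the required summability.

In case 2, take $x=(I+\Pi)^{-1}x^k$ and $g=x^k-x$ in (20). By (21), this gives $\operatorname{res}(x^k)=O(k^{-\gamma})$. Hence $\Delta_k:=\min_{x^*\in S}|x^k-x^*|=O(k^{-\gamma\vartheta})$. Using (7) with the solution nearest to $x^{k-1}$ as origin, we get

$$\Delta_k^2+(1-\sigma)|u^k|^2\le\Delta_{k-1}^2+2\theta_k|u^k|(\Delta_{k-1}+|u^k|).$$

Since $\theta_k\to0$, for large $k$ this implies

$$\tfrac{1-\sigma}2|u^k|^2\le\Delta_{k-1}^2-\Delta_k^2+K\theta_k^2\Delta_{k-1}^2.$$

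As $\Theta(N,2N)^2=O(\log N)$, summation gives $E(N,2N)^2=O(N^{-2\gamma\vartheta}\log N)$. Therefore

$$\sum_{N<k\le2N}|f^k|\le\Theta(N,2N)E(N,2N)=O(N^{-\gamma\vartheta}\log N),$$

which is summable over $N=2,4,8,\dots$. ∎

Our counterexamples are built from plane rotations, the usual obstruction to uncorrected proximal steps with relative errors. We identify $\mathbb R^2$ with $\mathbb C$ and need a smooth, Lipschitz, monotone map $\Phi:\mathbb C\to\mathbb C$ with

$$|\Phi|\le2,\qquad\Phi(\zeta)=\mathrm i\zeta\quad\text{for }|\zeta|\le1.\tag{22}$$

To obtain one, let $\Phi_0(\zeta)=\zeta/(s-\mathrm i)$, where $s=\sqrt{\max\{|\zeta|^2/4-1,0\}}$. The value $v=\Phi_0(\zeta)$ lies in the disc of radius 2, and $\zeta=-\mathrm iv+sv$ with $sv$ in the normal cone to that disc at $v$. So $\Phi_0$ is monotone, and it equals $\mathrm i\zeta$ for $|\zeta|\le2$. Convolution with a smooth even probability density supported in the unit disc gives $\Phi$.

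**Theorem 3.3.** *There is an absolute constant $\varepsilon^*$ with the following property. Let $n\ge5$, $A=-I$, $b=0$, $\lambda_k\equiv1$ and*

$$\eta_k=\varepsilon^*(\nu+\mu)\sqrt{\frac{\log(k+1)}{nk}}.$$

*Then there are a smooth, Lipschitz, strictly monotone map $T$ with $S=\{0\}$ and a run of the method for which $\|x^k\|$, $\|x^k-x^{k-1}\|$ and $\|g^k+A^Ty^k\|$ grow faster than every power of $k$.*

**Proof.** Let $m=\lfloor(n-1)/2\rfloor$, so that $m\ge2$ and $n/3\le m<n/2$. For $1\le j\le m$ define $U_j:\mathbb C\to\mathbb R^n$ by

$$(U_j\zeta)_h=\sqrt{2/n}\,\operatorname{Re}\left(\zeta e^{2\pi\mathrm ijh/n}\right),\qquad h=1,\dots,n.$$

These maps are real-linear isometries onto mutually orthogonal planes, all orthogonal to $\mathbf1=(1,\dots,1)^T$. Extend the notation by $U_{j+m}=U_j$. For $t\ge1$ and $j\ge1$ put

$$r(t)=2^{(4/m)(\log_2t)^2},\qquad R_j=r(2^{j+3/4}),\qquad\omega_j=\sqrt{j2^{-j}/m}.$$

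The sequence $\omega_j$ is nonincreasing and tends to zero. Let $T=(\nu+\mu)F$, where

$$F(x)=\frac x{\sqrt{1+\|x\|^2}}+\sum_{j\ge1}(\omega_j-\omega_{j+m})R_j\,U_j\Phi(U_j^Tx/R_j).\tag{23}$$

The coefficients $\omega_j-\omega_{j+m}$ are nonnegative and summable. On a bounded set, all but finitely many terms of the series are linear. Hence $F$ is smooth, Lipschitz and strictly monotone. Since $F(0)=0$, we have $S=\{0\}$.

Let $\chi(s)=\max\{\frac34-|s|,0\}$ and define

$$\zeta_j^k=r(k)\chi(\log_2k-j)e^{-\mathrm i\omega_jk},\qquad x^k=\frac{3r(k)}{\sqrt n}\mathbf1+\sum_jU_j\zeta_j^k,\qquad v^k=\sum_jU_j(\mathrm i\omega_j\zeta_j^k).$$

Write $r=r(k)$ and $\omega=\sqrt{\log k/(nk)}$. In the rest of the proof, $O(\cdot)$ and $\asymp$ involve absolute constants and hold for all $k$ beyond some $k_0(n)$.

*The steps.* If $\zeta_j^k$ or $\zeta_j^{k-1}$ is nonzero, then $|j-\log_2k|<1$. There are at most two such indices, they belong to different planes, and they satisfy $\omega_j\asymp\omega$. One of them has $|\zeta_j^k|\ge r/4$, so $\|v^k\|\asymp\omega r$. We also have $r'(t)/r(t)=8\log_2t/(mt)$ and $1/k=O(\omega^2)$. Hence

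$$r(k)-r(k-1)=O(\omega^2r),\qquad\zeta_j^k-\zeta_j^{k-1}=-\mathrm i\omega_j\zeta_j^k+O(\omega^2r).$$

It follows that

$$\|u^k+v^k\|=O(\omega^2r),\qquad\|u^k\|\asymp\omega r,\qquad\max_h|u_h^k|=O(\omega r/\sqrt n).\tag{24}$$

*The barrier term.* Since $\sum_j\chi(s-j)\le\frac34$, every coordinate of $x^k$ is at least $r/\sqrt n$. Thus $x^k\in\operatorname{int}C$. From $y_h^k=\mu(u_h^k)^2/x_h^k$ and (24) we get $\|y^k\|=O(\mu\omega\|u^k\|)$.

*The operator.* A plane in which $x^k$ has no component contributes nothing to the series in (23). Suppose that $\zeta_j^k\ne0$. Then $U_j^Tx^k=\zeta_j^k$ and $|\zeta_j^k|\le R_j$. By (22), the terms with indices $j,j+m,j+2m,\dots$ add up to $U_j(\mathrm i\omega_j\zeta_j^k)$. The terms with indices $j-m,j-2m,\dots$ have total norm at most $2R_{j-m}$. Since $\log_2k>j-\frac34$,

$$\log_2\frac{R_{j-m}}r\le-\frac4m\left(m-\frac32\right)(2j-m)\le-(2j-m).$$

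Hence $R_{j-m}\le2^{m+2}k^{-2}r=O(\omega^2r)$. The first term of (23) has norm at most $1=O(\omega^2r)$. Therefore $\|F(x^k)-v^k\|=O(\omega^2r)$.

By (18), the error is $e^k=(\nu+\mu)(F(x^k)+u^k)-y^k$. The three estimates give

$$\|e^k\|\le\varepsilon^*(\nu+\mu)\,\omega\,\|u^k\|\qquad(k>k_0)$$

with an absolute constant $\varepsilon^*$. Start the run at $x^{k_0}$ and renumber. Since $\log(k+1)/k$ decreases, (17) then holds at every step. The growth assertions follow from (18), (24) and the definition of $r$. ∎

The last result shows that boundedness of $S$ alone does not give convergence of the whole sequence in Theorem 3.2, however small $c$ is.

**Proposition 3.4.** *Let $0<c\le1$ and $\eta_k=c\sqrt{\log(k+1)/(3k)}$. There is a maximal monotone problem on $C=[-2,2]^3$ with a nonconvergent run of the method.*

**Proof.** Describe $C$ by its six bounds, so that $A^TA=2I$, and take $\lambda_k=2(\nu+\mu)$. Then (18) reads $e^k=g^k+A^Ty^k+u^k$, and $\|A^Ty^k\|\le\|u^k\|^2$ when $x^k\in[-1,1]^3$.

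Let $\Psi(\zeta)=\overline{\Phi(\bar\zeta)}$. This map is monotone and equals $-\mathrm i\zeta$ on the unit disc. For numbers $\omega_0>\omega_1>\dots\to0$, put $R_1=c/10$, $R_{j+1}=\omega_jR_j$ and

$$F(\zeta)=\mathrm i\omega_0\zeta+\sum_{j\ge1}(\omega_{j-1}-\omega_j)R_j\Psi(\zeta/R_j).$$

Choose $\omega_0\le1/16$ so small that the monotone map $F$ is 1-Lipschitz. For $|\zeta|\le R_j$,

$$|F(\zeta)-\mathrm i\omega_j\zeta|\le2\omega_j^2R_j.\tag{25}$$

Thus $|F(\zeta)|\ge\omega_jR_j/8$ when $R_j/4\le|\zeta|\le R_j$. The zero set of $F$ is convex and contains $0$, so it is $\{0\}$.

Let $\zeta^0=R_1$ and $\zeta^k=(I+F)^{-1}\zeta^{k-1}$. By [10], $\zeta^k\to0$. By firm nonexpansiveness, $|\zeta^k|$ and $v_k:=|\zeta^k-\zeta^{k-1}|=|F(\zeta^k)|$ are nonincreasing, and $v_k\le R_1/\sqrt k$.

Since $F$ is 1-Lipschitz, the first iterate in the disc of radius $R_j$ has modulus at least $R_j/2$. By (25), the modulus then drops by at most $3\omega_j^2R_j$ per step. Hence $v_k\ge\omega_jR_j/8$ for $k\le N_j:=\lfloor1/(12\omega_j^2)\rfloor$, and

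$$\sum_k\eta_kv_k\ge N_j\eta_{N_j}\omega_jR_j/8.$$

For fixed $R_j$, the right side tends to infinity as $\omega_j\to0$. We can therefore choose the $\omega_j$ successively so that $\sum\eta_kv_k=\infty$.

On $\mathbb C\times\mathbb R$ take $T(\zeta,h)=(F(\zeta),0)$ and $x^k=(\zeta^k,h^k)$, where $h^0=0$ and $h^k=h^{k-1}\pm\eta_kv_k/2$. Choose the signs so that $h^k$ stays in $[-1,1]$ and crosses $[-\frac12,\frac12]$ infinitely often. Then $x^k$ does not converge, while

$$\|e^k\|\le\tfrac12\eta_kv_k+2v_k^2\le\eta_kv_k\le\eta_k\|Au^k\|.\qquad∎$$

## 4 Concluding remarks

For the nonnegative orthant with $n\ge5$ and $\lambda_k\equiv1$, Theorems 3.1–3.3 identify $\sqrt{\log k/(nk)}$ as the critical order of the relative error. This holds both for vanishing residuals and for convergence to a unique solution. The two constants $\varepsilon_*$ and $\varepsilon^*$ are independent of $n$, but we have not matched them. We also make no optimality claim for $n\le4$ or for the exponent $\gamma$.

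Section 2 uses only (5) and (6). With $\sigma=0$ these hold for the classical iteration (2), so the proofs of Theorems 3.1 and 3.2 apply equally to the test of Han and He [7] in $\mathbb R^n$, for $\lambda_k\in[\lambda_L,\lambda_U]$.
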